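# RODE in One Norm: A Short Proof of the Decoupled Convergence Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

The RODE optimizer of Xu, Qu, Sun, and Zhuo moves the norm of a weight matrix by stochastic gradient descent and rotates its direction using conditioned momentum. Its main theorem bounds the time-averaged radial gradient, tangent momentum, tracking error, and tangent gradient. The original proof expands the geodesic step trigonometrically and builds a Lyapunov function. We give a one-page proof that needs neither. We describe each rotation by its chord and measure whole trajectories in one root-mean-square norm. The theorem then follows from three inequalities among four numbers. All four bounds are recovered under the original assumptions, on the whole original step-size range, and with constants that are no larger.

## 1 Introduction

Matrix optimizers such as Muon (Jordan et al., 2024) condition a momentum buffer before applying it to the weights. RODE (Xu et al., 2026) applies the conditioned momentum only to the second factor of

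$$W_t=\rho_tU_t,\qquad \rho_t=|W_t|,\qquad |U_t|=1, \tag{1}$$

where $|\cdot|$ is the Frobenius norm. The first factor takes an ordinary stochastic gradient step.

The two updates are separate, but their analyses form a loop. The radial gradient affects the length of a step. The step length determines how far the momentum lags behind the gradient. That lag enters the descent estimate that is meant to bound the radial gradient. In addition, the radial part of the stored buffer leaks into the next tangent space.

Xu et al. (2026, Theorem 1) close this loop in seven subsections and about fifty displayed formulas. We close it by taking norms of entire trajectories, so that the unknowns are four numbers and no recursion in time remains.

Our contributions are:

- We give a short, self-contained proof of that theorem, including the finite-horizon inequality behind it.
- We show that only two properties of the directional step matter: its chord is short, and it points against the momentum. The proof therefore also covers the normalized retraction that Xu et al. test experimentally.

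## 2 Related Work

The argument combines the standard analysis of momentum with a device from feedback theory.

**Momentum and normalized updates.** Telescoping the smoothness inequality is the usual route to nonconvex stochastic bounds (Ghadimi and Lan, 2013). Mean-square recursions for the error of a moving average appear in Wang et al. (2017) and Guo et al. (2021). Cutkosky and Mehta (2020) analyze normalized momentum by bounding the summed descent and the summed tracking error separately, and we follow that division. Li and Hong (2025) give a related analysis of Muon. Normalized steps have a length bounded in advance by the learning rate, so the loop above does not arise for them.

**Trajectory norms and manifold methods.** Closing a cycle of inequalities between norms of whole signals is the small-gain method (Zames, 1966). Nedić et al. (2017) use it in distributed optimization with weighted supremum norms. We use it with a mean-square norm. Applying ambient smoothness directly to a step on an embedded manifold is also standard (Boumal et al., 2019).

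**Recent radius–direction analyses.** Lion et al. (2026) and Hübler et al. (2026) prove rates for idealized methods that separate row norms from row directions. The first normalizes the magnitude step, and the second analyzes only the directional update, so neither result covers RODE. The closest work, and the only earlier proof of the theorem that we know, is Xu et al. (2026). The algorithm, assumptions, statement, and error recursion with its leakage term are theirs. We derive every estimate that we use.

## 3 Method

We recall the update and then introduce the two tools of the proof.

### 3.1 Radial and directional updates

Let $f:\mathbb R^{m\times n}\to\mathbb R$ be differentiable, let $G_t=\nabla f(W_t)$, and let $g_t$ be the stochastic gradient. With the Frobenius inner product, put

$$\mathcal P_tX=X-\langle X,U_t\rangle U_t,\qquad G_t^\rho=\langle G_t,U_t\rangle,\qquad G_t^\perp=\mathcal P_tG_t,$$

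and define $g_t^\rho,g_t^\perp$ in the same way. The theorem concerns the interior regime, in which RODE's radius floor and zero-norm safeguards are never triggered. For $\beta\in[0,1)$ and $\eta_\rho,\eta_{\rm dir}>0$, the update is then

$$
\begin{aligned}
B_t&=\beta\mathcal P_tB_{t-1}+g_t, & M_t^\perp&=(1-\beta)\mathcal P_tB_t,\\
\rho_{t+1}&=\rho_t-\eta_\rho g_t^\rho, & U_{t+1}&=U_t\cos\theta_t-\frac{\widehat Q_t}{q_t}\sin\theta_t .
\end{aligned}\tag{2}
$$

Here $\widehat Q_t\perp U_t$ is the output of projected Newton–Schulz iterations applied to $M_t^\perp$, and $q_t=|\widehat Q_t|$. The angle is $\theta_t=\eta_{\rm dir}\gamma_tq_t$, with damping $0<\gamma_{\min}\le\gamma_t\le1$. As in the original analysis, the details of the iteration enter only through Assumption 5 below.

### 3.2 The chord

Write $\Delta W_t=W_{t+1}-W_t$, and call $V_t=U_{t+1}-U_t$ the chord. Since $|V_t|^2=2-2\langle U_t,U_{t+1}\rangle$ and $\mathcal P_{t+1}U_{t+1}=0$, we have

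$$\Delta W_t=(\rho_{t+1}-\rho_t)U_t+\rho_{t+1}V_t,\qquad |\Delta W_t|^2=(\rho_{t+1}-\rho_t)^2+\rho_t\rho_{t+1}|V_t|^2, \tag{3}$$

$$\langle U_t,V_t\rangle=-\tfrac12|V_t|^2,\qquad \mathcal P_{t+1}U_t=-\mathcal P_{t+1}V_t. \tag{4}$$

These identities hold for any two unit matrices, however the second was produced.

### 3.3 The trajectory norm

Fix a horizon $T\ge1$. For a random sequence of scalars or matrices, define

$$\|X_t\|_T=\Big(\frac1T\sum_{t=1}^T\mathbb E|X_t|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it satisfies the triangle inequality. Let $e_t=M_t^\perp-G_t^\perp$ be the tracking error. The four unknowns are

$$x=\|G_t^\rho\|_T,\qquad y=\|M_t^\perp\|_T,\qquad z=\|e_t\|_T,\qquad s=\|\Delta W_t\|_T.$$

## 4 Theory

Appendix A states the six assumptions of Xu et al. and contains the whole proof. The chord bounds $s$ in terms of $x$. Smoothness bounds $x$ and $y$ in terms of $s$ and $z$. The triangle inequality bounds $z$ in terms of $s$. Substitution then gives

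$$\widehat\alpha_\rho\eta_\rho\,x^2+\alpha_{\rm dir}\eta_{\rm dir}\,y^2+\tfrac12z^2\le R+O(1/T),$$

where

$$R=\mathcal K_{\rm curv}\eta_{\rm dir}^2+\mathcal K_n^\perp\sigma_\perp^2+\mathcal K_n^\rho\sigma_\rho^2\eta_\rho^2. \tag{5}$$

In terms of $\lambda=\beta L/(1-\beta)$ and the constants in the assumptions,

$$
\begin{gathered}
\mathcal K_n^\perp=3,\qquad \mathcal K_n^\rho=\tfrac L2+3\lambda^2,\qquad \widehat\alpha_\rho=1-\mathcal K_n^\rho\eta_\rho,\qquad \alpha_{\rm dir}=\frac{kc_{\rm NS}\rho_{\min}\gamma_{\min}}{M_{\max}},\\
\mathcal K_{\rm curv}=q_{\max}^2\Big[\mathcal K_n^\rho\rho_{\max}^2+3\beta^2A_{\max}^2+\tfrac12\rho_{\max}(\rho_{\max}+G_{\max})\Big].
\end{gathered}\tag{6}
$$

Theorem 1 reads the four neighborhood bounds off this inequality.

Collecting the constants in the original proof, where $\mathcal K_{\rm curv}$ arises as $C_1+C_2/(1-\beta)$, gives exactly (6) with every $3$ replaced by $6$. Its smallness condition on $\eta_\rho$ is that the resulting $\widehat\alpha_\rho$ be positive. Theorem 1 therefore applies whenever the original theorem does and implies each of its bounds.

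## 5 Discussion

**What the proof removes.** Both proofs rest on smooth descent and the contraction of momentum. The machinery around these two facts changes as follows.

| Original proof | This proof |
|---|---|
| Trigonometric expansions for displacement and leakage | The chord identities (3) and (4) |
| Separate radial and tangent descent estimates, then a potential inequality | One inner product |
| A squared tracking recursion, using a four-term Young inequality with a tuned parameter | The triangle inequality in $\Vert\cdot\Vert_T$ |
| A weighted Lyapunov function and its drift | Substitution among three scalar inequalities |

**Why the chord matters.** The rule for $U_{t+1}$ is used only to verify the two bounds (7) below, so any move on the sphere satisfying them obeys the theorem. For example, normalizing $U_t-\eta_{\rm dir}\gamma_t\widehat Q_t$ rotates $U_t$ by $\arctan\theta_t\le\theta_t$. The sine of this angle is $\theta_t/\sqrt{1+\theta_t^2}$, so (7) holds with $k=(1+\theta_{\max}^2)^{-1/2}$.

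**Limitations.** We inherit the hypotheses of bounded states, kernel alignment, and an inactive floor, and do not verify them for neural networks. The conclusion remains a neighborhood bound. Xu et al. also give an independent Polyak–Łojasiewicz estimate for a first-order surrogate of RODE. It follows from a standard scalar recursion, and we do not revisit it.

## 6 Conclusion

RODE's convergence neighborhood follows from the law of cosines, the smoothness inequality, and the triangle inequality. The chord accounts for both curvature and leakage, and the trajectory norm reduces the feedback between radius and direction to a substitution.

## References

- N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA Journal of Numerical Analysis*, 39, 2019.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020. arXiv:2002.03305.
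- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23, 2013.
- Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.
- F. Hübler, K. Lion, A. Orvieto, and N. He. Muown implicitly performs angular step-size decay. arXiv:2606.23637, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- J. Li and M. Hong. A note on the convergence of Muon. arXiv:2502.02900, 2025.
- K. Lion, F. Hübler, B. Li, A. Orvieto, and N. He. Muown: Row-norm control for Muon optimization. arXiv:2605.10797, 2026.
- A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27, 2017. arXiv:1607.03218.
- M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161, 2017.
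- G. Xu, B. Qu, Q. Sun, and C. Zhuo. RODE: A radial-orthogonal decoupled engine for optimization. arXiv:2608.21024, 2026.
- G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11, 1966.

## Appendix A. Complete Convergence Proof

### A.1 Assumptions and notation

The following are the hypotheses of Xu et al. (2026). They hold for every $t$, almost surely where applicable. The symbol $\mathbb E_t$ denotes expectation given the history before $g_t$ is drawn, which determines $W_t$.

**Assumption 1 (Smoothness).** $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac L2|Y-X|^2$ for all $X,Y$.

**Assumption 2 (Noise).** $\mathbb E_tg_t=G_t$, $\ \mathbb E_t(g_t^\rho-G_t^\rho)^2\le\sigma_\rho^2$, and $\mathbb E_t|g_t^\perp-G_t^\perp|^2\le\sigma_\perp^2$.

**Assumption 3 (Bounded states).** $0<\rho_{\min}\le\rho_t\le\rho_{\max}$, $\ |G_t^\rho|\le G_{\max}$, $\ |M_t^\perp|\le M_{\max}$, and $|a_t|\le A_{\max}$, where $a_t=\langle B_t,U_t\rangle$.

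**Assumption 4 (Tangent-gradient regularity).** $\mathbb E|\mathcal P_{t+1}G_t^\perp-G_{t+1}^\perp|^2\le L^2\,\mathbb E|\Delta W_t|^2$.

**Assumption 5 (Aligned kernel).** $\langle M_t^\perp,\widehat Q_t\rangle\ge c_{\rm NS}\|M_t^\perp\|_*$ and $0<q_{\min}\le q_t\le q_{\max}$, where $c_{\rm NS}\in(0,1]$ and $\|\cdot\|_*$ is the nuclear norm.

**Assumption 6 (Bounded angle).** $\eta_{\rm dir}q_{\max}\le\theta_{\max}\le\pi/4$.

Put $\delta=\eta_{\rm dir}q_{\max}$ and $k=\sin\theta_{\max}/\theta_{\max}$. Then $\theta_t\le\delta$, and concavity of the sine gives $\sin\theta_t\ge k\theta_t$. The initial state enters through

$$F_0=\mathbb Ef(W_1)-\min_{|W|\le\rho_{\max}}f(W),\qquad E_0=\frac{\mathbb E|e_1|^2}{1-\beta}.$$

All expectations below are finite. Indeed, $f$ is bounded on the ball of radius $\rho_{\max}+1$. When $G_t\ne0$, Assumption 1 with $Y=W_t-G_t/|G_t|$ gives $|G_t|\le f(W_t)-f(Y)+L/2$. Thus $G_t$ and $e_t$ are uniformly bounded.

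### A.2 Chord and displacement bounds

The chord satisfies

$$|V_t|\le\delta,\qquad \rho_{t+1}\langle M_t^\perp,V_t\rangle\le-\alpha_{\rm dir}\eta_{\rm dir}|M_t^\perp|^2. \tag{7}$$

The first bound holds because a chord is no longer than its arc. For the second, $M_t^\perp\perp U_t$ gives

$$\langle M_t^\perp,V_t\rangle=-\frac{\sin\theta_t}{q_t}\langle M_t^\perp,\widehat Q_t\rangle\le-k\eta_{\rm dir}\gamma_{\min}c_{\rm NS}\|M_t^\perp\|_*,$$

and we use $\rho_{t+1}\ge\rho_{\min}$ and $\|M_t^\perp\|_*\ge|M_t^\perp|\ge|M_t^\perp|^2/M_{\max}$.

Since $\mathbb E_t(g_t^\rho)^2\le(G_t^\rho)^2+\sigma_\rho^2$, averaging the second identity in (3) gives

$$s^2\le\eta_\rho^2(x^2+\sigma_\rho^2)+\rho_{\max}^2\delta^2. \tag{8}$$

### A.3 Descent

Write $G_t=G_t^\rho U_t+M_t^\perp-e_t$. By (3), (4), and (7),

$$
\begin{aligned}
\langle G_t,\Delta W_t\rangle&=-\eta_\rho g_t^\rho G_t^\rho+\rho_{t+1}\langle G_t^\rho U_t+M_t^\perp-e_t,\,V_t\rangle\\
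&\le-\eta_\rho g_t^\rho G_t^\rho+\tfrac12\rho_{\max}G_{\max}\delta^2-\alpha_{\rm dir}\eta_{\rm dir}|M_t^\perp|^2+\rho_{\max}\delta|e_t|.
\end{aligned}
$$

Insert this into Assumption 1 with $X=W_t$ and $Y=W_{t+1}$, take expectations, and average over $t\le T$. The values of $f$ telescope. We have $\mathbb E_t[g_t^\rho G_t^\rho]=(G_t^\rho)^2$, and the average of $\mathbb E|e_t|$ is at most $z$ by Cauchy–Schwarz. Hence

$$\eta_\rho x^2+\alpha_{\rm dir}\eta_{\rm dir}y^2\le\rho_{\max}\delta z+\tfrac L2s^2+\tfrac12\rho_{\max}G_{\max}\delta^2+\frac{F_0}T. \tag{9}$$

### A.4 Tangent tracking error

By (2), $M_{t+1}^\perp=\beta\mathcal P_{t+1}\big(M_t^\perp+(1-\beta)a_tU_t\big)+(1-\beta)g_{t+1}^\perp$. By (4), we may replace $U_t$ here with $-V_t$. Subtracting $G_{t+1}^\perp$ gives

$$e_{t+1}=\beta\mathcal P_{t+1}\big(e_t-(1-\beta)a_tV_t\big)+\beta\big(\mathcal P_{t+1}G_t^\perp-G_{t+1}^\perp\big)+(1-\beta)\big(g_{t+1}^\perp-G_{t+1}^\perp\big).$$

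Projections do not increase norms. The triangle inequality and Assumptions 2–4, with $\beta L=(1-\beta)\lambda$, therefore give

$$\|e_{t+1}\|_T\le\beta z+(1-\beta)b,\qquad b=\beta A_{\max}\delta+\lambda s+\sigma_\perp.$$

Shifting the index loses only the term $t=1$, and the square is convex, so

$$z^2-\frac{\mathbb E|e_1|^2}T\le\|e_{t+1}\|_T^2\le\beta z^2+(1-\beta)b^2.$$

Thus $z^2\le b^2+E_0/T$, and

$$z^2\le3\big(\beta^2A_{\max}^2\delta^2+\lambda^2s^2+\sigma_\perp^2\big)+\frac{E_0}T. \tag{10}$$

### A.5 Synthesis and convergence neighborhood

**Theorem 1 (Interior-regime decoupled convergence neighborhood; Xu et al., 2026).** *Suppose that the iterates (2) satisfy Assumptions 1–6. Define $R$ and the constants by (5) and (6), and let $\eta_\rho<1/\mathcal K_n^\rho$. Then, for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\Big[\widehat\alpha_\rho\eta_\rho(G_t^\rho)^2+\alpha_{\rm dir}\eta_{\rm dir}|M_t^\perp|^2+\tfrac12|M_t^\perp-G_t^\perp|^2\Big]\le R+\frac{F_0+E_0}T. \tag{11}$$

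*In particular,*

$$
\begin{aligned}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E(G_t^\rho)^2&\le\frac R{\widehat\alpha_\rho\eta_\rho},\\
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|M_t^\perp|^2&\le\frac R{\alpha_{\rm dir}\eta_{\rm dir}},\\
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|M_t^\perp-G_t^\perp|^2&\le2R,\\
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|G_t^\perp|^2&\le\Big(\frac2{\alpha_{\rm dir}}+\frac{4\theta_{\max}}{q_{\max}}\Big)\frac R{\eta_{\rm dir}}
=O\Big(\eta_{\rm dir}+\frac{\sigma_\perp^2}{\eta_{\rm dir}}+\frac{\eta_\rho^2\sigma_\rho^2}{\eta_{\rm dir}}\Big).
\end{aligned}
$$

*Proof.* Add $z^2/2$ to both sides of (9) and use $\rho_{\max}\delta z\le\frac12\rho_{\max}^2\delta^2+\frac12z^2$. Then substitute (10), followed by (8):

$$
\begin{aligned}
\eta_\rho x^2+\alpha_{\rm dir}\eta_{\rm dir}y^2+\tfrac12z^2
&\le z^2+\tfrac L2s^2+\tfrac12\rho_{\max}(\rho_{\max}+G_{\max})\delta^2+\frac{F_0}T\\
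&\le\mathcal K_n^\rho s^2+3\sigma_\perp^2+\Big[3\beta^2A_{\max}^2+\tfrac12\rho_{\max}(\rho_{\max}+G_{\max})\Big]\delta^2+\frac{F_0+E_0}T\\
&\le\mathcal K_n^\rho\eta_\rho^2x^2+R+\frac{F_0+E_0}T .
\end{aligned}
$$

Moving the $x^2$ term to the left proves (11). Since $\widehat\alpha_\rho>0$, all three terms on the left of (11) are nonnegative, which gives the first three limits. The fourth follows from $\|G_t^\perp\|_T^2\le2y^2+2z^2$ and $\eta_{\rm dir}\le\theta_{\max}/q_{\max}$. ∎
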